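# Cut-norm stability and scenario tree reduction for linear multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The stability estimate of Heitsch and Römisch for optimal values of linear multistage stochastic programs is sharpened. Under their assumptions (moment conditions, relatively complete recourse, bounded level sets), the filtration distance is replaced by a smaller quantity, the *cut defect*. It vanishes for bicausal couplings, so the new estimate also contains a nested distance bound. An algorithm is given that makes the cut defect small without any continuity assumption on conditional distributions. For a fixed number $T\ge3$ of stages, small $\varepsilon$ and an input in the unit ball of $\mathbb R^d$, it yields one tree with $\exp(O(d\,\varepsilon^{-2(T-2)}\ln(1/\varepsilon)))$ scenarios. This tree reproduces up to $\varepsilon$ the optimal values of all models, of any dimension, with fixed technology matrices and penalized dynamics, whose states, penalty slopes and input sensitivities have Euclidean norm at most one. For $d\ge6$ the exponent is optimal up to a factor depending only on $T$.

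**Keywords** Stochastic programming · Multistage · Stability · Scenario tree reduction · Cut norm

## 1 Introduction

A multistage stochastic program is usually solved after its input process has been replaced by a scenario tree of manageable size. Stability estimates determine which replacements are safe. The estimate of Heitsch et al. (2006), in the form of Heitsch and Römisch (2009, Theorem 1), bounds the change of the optimal value by the $L_r$-distance of the inputs plus a filtration distance. The latter charges for all lost information, including information that says nothing about the future. If the second-stage distribution has no atoms, it is at least one for every finite tree.

Later work took several routes around this difficulty. Mirkov and Pflug (2007), Küchler (2008) and Jiang and Chen (2018) avoid the filtration distance by means of regularity conditions on conditional distributions or on decisions. The nested distance of Pflug (2009) and Pflug and Pichler (2012) is the smallest $L_r$-distance over bicausal couplings (see Backhoff et al. 2017). It is used for tree reduction in Kovacevic and Pichler (2015), and Pflug and Pichler (2026) derive polynomial tree sizes from it when the transition kernels are Lipschitz continuous. Another option is to treat one model at a time, by conditional sampling (Shapiro 2006) or by estimating the regret of merging nodes (Bruneel et al. 2026).

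In this paper, we keep the input arbitrary and the tree independent of the model. We prove a stability theorem whose information term measures only what one process learns at time $t+1$ about the history of the other up to time $t$ (in Sect. 2). It implies both the filtration distance bound and a nested distance bound for optimal values. For finite filtrations contained in one another, the $L_1$-version of the new term is the smallest possible filtration term up to a constant (in Sect. 3). In Sect. 4 we give a reduction algorithm with a size guarantee that does not depend on the original tree. In Sect. 5 we determine, for $d\ge 6$, the order of the logarithm of the tree size needed to serve a normalized class of models of unrestricted dimension. This size is a single exponential, while certifying the same accuracy by the nested distance may require a tower of $T-2$ exponentials.

Several tools are borrowed. The proof in Sect. 2 follows the scheme of Heitsch et al. (2006), which conditions a decision and then restores feasibility. The algorithm is a multistage relative of the weak regularity lemma of Frieze and Kannan (1999), with entropy as potential as in Tao (2006). Partitions that serve many one-stage convex problems at once appear in Gopalan et al. (2022). The use of Grothendieck's inequality for cut norms is taken from Alon and Naor (2006).

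## 2 Stability in terms of the cut defect

Let $T\ge3$. An *input* is an $\mathbb R^d$-valued process $\xi=(\xi_t)_{t=1}^T$ on $(\Omega,\mathscr F,\mathbb P)$ with deterministic $\xi_1$, and $\mathscr F_t(\xi):=\sigma(\xi_1,\dots,\xi_t)$. A *scenario tree* is an input with finitely many paths, called scenarios. We write $|\cdot|$ for Euclidean norms and $\|x\|_p:=(\sum_t\mathbb E|x_t|^p)^{1/p}$, with the usual change for $p=\infty$. The model is

$$
\min\left\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ \middle|\ \begin{array}{l}x_t\in X_t,\ \ x_t\in L_{r'}(\Omega,\mathscr F_t(\xi),\mathbb P;\mathbb R^{m_t}),\ \ t=1,\dots,T,\\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ \ t=2,\dots,T\end{array}\right\},\tag{1}
$$

where the $X_t$ are nonempty polyhedra and $b_t$, $h_t$, $A_{t,1}$ are affine. The input belongs to $L_r$, $1\le r<\infty$. The exponent $r'$ is that of Heitsch and Römisch (2009), and we need two further exponents $q$ and $p$:

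- **(a)** If only right-hand sides are random, $r'=r$, and $q=p\in[1,r]$ is arbitrary.
- **(b)** If only costs are random, or if only costs and right-hand sides are random and $r=2$, then $r'=q=p=\frac r{r-1}$.
- **(c)** If technology matrices are random, too, and $r\ge T$, then $r'=\infty$, $q=\frac r{r-T+1}$ and $p=\frac r{r-1}$.

Let $F(\xi,x)$, $\mathscr X(\xi)$ and $v(\xi)$ denote the objective, the feasible set and the optimal value of (1), and let
$$S_\varepsilon(\xi):=\{x\in\mathscr X(\xi):F(\xi,x)\le v(\xi)+\varepsilon\}.$$
We fix $R,\alpha>0$ and call an input *admissible* if the following conditions hold.

**(B1)** $\|\xi\|_r\le R$.

**(B2)** For $t=2,\dots,T$, any $(x_1,\dots,x_{t-1})$ satisfying the constraints of (1) up to stage $t-1$ can be extended by some $x_t$ satisfying those of stage $t$.

**(B3)** $v(\xi)$ is finite and $\|x\|_\infty\le R$ for all $x\in S_\alpha(\xi)$.

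Conditions (A1)–(A3) of Heitsch and Römisch (2009), read with decisions in $L_{r'}$, make all inputs in an $L_r$-ball around $\xi$ admissible for some $R$ and $\alpha$. We need admissibility only for the two inputs being compared.

For inputs $\xi,\tilde\xi$ on the same probability space we set

$$
c_{t,q}(\xi,\tilde\xi):=\sup\Big\{\big\|\mathbb E[y|\mathscr F_{t+1}(\tilde\xi)]-\mathbb E[y|\mathscr F_t(\tilde\xi)]\big\|_q:\ y\text{ is }\mathscr F_t(\xi)\text{-measurable},\ -1\le y\le1\Big\}
$$

and define the *cut defect*

$$
C_q(\xi,\tilde\xi):=\max\Big\{\sum_{t=2}^{T-1}c_{t,q}(\xi,\tilde\xi),\ \sum_{t=2}^{T-1}c_{t,q}(\tilde\xi,\xi)\Big\}.\tag{2}
$$

Since $y=\frac12\int_{-1}^1(2\cdot\mathbb 1_{\{y>u\}}-1)\,du$, it suffices to take the supremum over $y$ with values $\pm1$. Finally, let $P_\xi x:=(\mathbb E[x_t|\mathscr F_t(\xi)])_{t=1}^T$.

**Theorem 1** *In each of the cases* (a)–(c) *there exist constants $L$ and $\bar L$, depending only on the model, $r$, $R$ and $\alpha$, such that any two admissible inputs satisfy*

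$$
|v(\xi)-v(\tilde\xi)|\le L\big(\|\xi-\tilde\xi\|_r+C_q(\xi,\tilde\xi)\big)\tag{3}
$$

*and, for every $\varepsilon\in(0,\alpha]$,*

$$
\sup_{\tilde x\in S_\varepsilon(\tilde\xi)}\ \inf_{x\in S_\varepsilon(\xi)}\|x-P_\xi\tilde x\|_p\le\frac{\bar L}{\varepsilon}\big(\|\xi-\tilde\xi\|_r+C_q(\xi,\tilde\xi)\big).\tag{4}
$$

*Proof* Write $\mathscr F_t=\mathscr F_t(\xi)$ and $\Delta=\|\xi-\tilde\xi\|_r+C_q(\xi,\tilde\xi)$. The letter $\kappa$ denotes constants depending only on the model, $r$ and $R$. Let $\tilde x\in S_\alpha(\tilde\xi)$ and $\bar x:=P_\xi\tilde x$, so that $\bar x_t\in X_t$. We first construct $x\in\mathscr X(\xi)$ with

$$
\|x-\bar x\|_p\le L\Delta\qquad\text{and}\qquad F(\xi,x)\le F(\tilde\xi,\tilde x)+L\Delta.\tag{5}
$$

Let $x_1:=\bar x_1$. Recursively, let $x_t$ be the Euclidean projection of $\bar x_t$ onto
$$\{z\in X_t:A_{t,0}z=h_t(\xi_t)-A_{t,1}(\xi_t)x_{t-1}\}.$$
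By (B2) this random polyhedron has a selection in $L_{r'}$. Hence $x_t$ is well defined, is $\mathscr F_t$-measurable (Rockafellar and Wets 1998, Chap. 14), and belongs to $L_{r'}$.

By Hoffman (1952), the distance of a point from the solution set of a consistent linear system is at most a multiple of its residual, with a factor depending only on the matrix. Therefore $e_t:=|x_t-\bar x_t|$ satisfies

$$
e_t\le\kappa\,|A_{t,0}\bar x_t+A_{t,1}(\xi_t)x_{t-1}-h_t(\xi_t)|.
$$

We put
$$
\begin{aligned}
\delta_t&:=\mathbb E[\tilde x_t|\mathscr F_{t+1}]-\mathbb E[\tilde x_t|\mathscr F_t],\\
w_t&:=\mathbb E\big[h_t(\tilde\xi_t)-h_t(\xi_t)-(A_{t,1}(\tilde\xi_t)-A_{t,1}(\xi_t))\tilde x_{t-1}\,\big|\,\mathscr F_t\big].
\end{aligned}
$$
Conditioning the $t$th equation for $\tilde x$ on $\mathscr F_t$ gives
$$A_{t,0}\bar x_t=h_t(\xi_t)-A_{t,1}(\xi_t)(\bar x_{t-1}+\delta_{t-1})+w_t.$$
Let $W:=1$ in cases (a) and (b), and $W:=1+\max_t|\xi_t|$ in case (c). We obtain

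$$
e_t\le\kappa W(e_{t-1}+|\delta_{t-1}|)+\kappa|w_t|\qquad(t=2,\dots,T).
$$

As $e_1=0$ and $\delta_1=0$, induction yields

$$
e_t\le\kappa W^{T-2}Y,\qquad Y:=\sum_{s=2}^{T-1}|\delta_s|+\sum_{s=2}^T|w_s|.
$$

The definition of $c_{s,q}$, applied to the components of $\tilde x_s/R$, gives $\|\delta_s\|_q\le m_sR\,c_{s,q}(\tilde\xi,\xi)$. If only costs are random, $w_s=0$. Otherwise $q\le r$ and $\|w_s\|_q\le\kappa\|\xi-\tilde\xi\|_r$. Thus $\|Y\|_q\le\kappa\Delta$. It follows that $\|e_t\|_p\le\kappa\Delta$, where in case (c) we use Hölder's inequality with $\frac1p=\frac{T-2}r+\frac1q$. This is the first part of (5).

Since $b_t(\xi_t)$ is $\mathscr F_t$-measurable,

$$
F(\xi,x)-F(\tilde\xi,\tilde x)=\sum_t\mathbb E\langle b_t(\xi_t),x_t-\bar x_t\rangle+\sum_t\mathbb E\langle b_t(\xi_t)-b_t(\tilde\xi_t),\tilde x_t\rangle.
$$

The first sum is at most $\kappa\|x-\bar x\|_p$, because the costs are deterministic or $p$ is conjugate to $r$. The second is at most $\kappa\|\xi-\tilde\xi\|_r$. This proves (5). Letting $F(\tilde\xi,\tilde x)$ tend to $v(\tilde\xi)$ and exchanging the inputs, we arrive at (3).

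Now let $\tilde x\in S_\varepsilon(\tilde\xi)$. By (3) and (5), $x\in S_{\varepsilon+2L\Delta}(\xi)$. Choose $x^0\in S_{\varepsilon/2}(\xi)$ and $\lambda:=4L\Delta/(\varepsilon+4L\Delta)$. Then $(1-\lambda)(\varepsilon+2L\Delta)+\lambda\varepsilon/2=\varepsilon$, so $x':=(1-\lambda)x+\lambda x^0$ belongs to $S_\varepsilon(\xi)$. Moreover,
$$\|x'-\bar x\|_p\le L\Delta+2RT\lambda\le(\alpha+8RT)L\Delta/\varepsilon.\qquad\square$$

The map $P_\xi$ leaves first-stage decisions unchanged. Hence (4), used in both directions, bounds the Pompeiu–Hausdorff distance between the sets of $\varepsilon$-optimal first-stage decisions. If $\mathscr F_t(\tilde\xi)\subseteq\mathscr F_t(\xi)$ for all $t$, as in tree reduction, then $P_\xi\tilde x=\tilde x$.

## 3 Bounding the cut defect

Suppose that $\xi$ and $\tilde\xi$ are trees. Let $G_i$ be the atoms of $\mathscr F_t(\xi)$, let $E_k$ be those of $\mathscr F_{t+1}(\tilde\xi)$, and let $E_k^-$ be the atom of $\mathscr F_t(\tilde\xi)$ containing $E_k$. Then

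$$
c_{t,1}(\xi,\tilde\xi)=\max_{y_i,s_k\in\{\pm1\}}\sum_{i,k}y_is_k\big(\mathbb P(G_i\cap E_k)-\mathbb P(G_i|E_k^-)\,\mathbb P(E_k)\big).
$$

Up to a factor of at most 4, this is the cut norm of the matrix in parentheses, which explains the name.

### 3.1 The filtration distance and the nested distance

The filtration distance of Heitsch and Römisch (2009) is

$$
D_{\mathrm f,\infty}(\xi,\tilde\xi)=\sup_{\|x\|_\infty\le1}\sum_{t=2}^{T-1}\big\|\mathbb E[x_t|\mathscr F_t(\xi)]-\mathbb E[x_t|\mathscr F_t(\tilde\xi)]\big\|_{r'},
$$

and $D^*_{\mathrm f,\infty}$ is obtained by summing up to $T$. A pair $(\xi,\tilde\xi)$ is *bicausal* if, for every $t$, $\mathscr F_t(\tilde\xi)$ and $\mathscr F_T(\xi)$ are conditionally independent given $\mathscr F_t(\xi)$, and likewise with the roles exchanged. The nested distance $\mathsf{nd}_r$ is the infimum of the $L_r$-distance over all bicausal pairs with the given laws.

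**Proposition 1**

(i) *If $q\le r'$, then $C_q(\xi,\tilde\xi)\le D_{\mathrm f,\infty}(\xi,\tilde\xi)$.*

(ii) *If $(\xi,\tilde\xi)$ is bicausal, then $C_q(\xi,\tilde\xi)=0$.*

(iii) *If the law of $\xi_2$ has no atoms, then $D_{\mathrm f,\infty}(\xi,\tilde\xi)\ge1$ for every scenario tree $\tilde\xi$.*

*Proof* For $\mathscr F_t(\xi)$-measurable $y$ we have
$$
\mathbb E[y|\mathscr F_{t+1}(\tilde\xi)]-\mathbb E[y|\mathscr F_t(\tilde\xi)]=\mathbb E\Big[\mathbb E[y|\mathscr F_t(\xi)]-\mathbb E[y|\mathscr F_t(\tilde\xi)]\,\Big|\,\mathscr F_{t+1}(\tilde\xi)\Big].
$$
Conditional expectations are contractions, and the supremum in $D_{\mathrm f,\infty}$ can be taken stage by stage. By symmetry, (i) follows. For a bicausal pair the left-hand side vanishes, which gives (ii).

For (iii), let $E_j$ be the atoms of $\mathscr F_2(\tilde\xi)$. The finitely many measures $\mathbb P(\cdot\cap E_j)$ on $\mathscr F_2(\xi)$ are atomless. By Lyapunov's convexity theorem, one set $G\in\mathscr F_2(\xi)$ halves all of them. Then $y=2\cdot\mathbb 1_G-1$ satisfies $|y|=1$ and $\mathbb E[y|\mathscr F_2(\tilde\xi)]=0$. $\square$

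Since $q\le r'$ in all three cases, (3) implies the estimate for optimal values in Heitsch and Römisch (2009, Theorem 1). In cases (a) and (b) we may take $q=p=r'$. Then (4) and $\|\tilde x-P_\xi\tilde x\|_{r'}\le R\,D^*_{\mathrm f,\infty}(\xi,\tilde\xi)$ give their estimate for approximate solution sets, without requiring that solutions exist. In case (c), (4) is an $L_p$-estimate, and we claim none in $L_\infty$.

Optimal values and admissibility depend only on the law of the input. Hence (3) and (ii) also give $|v(\xi)-v(\tilde\xi)|\le L\,\mathsf{nd}_r(\xi,\tilde\xi)$ for admissible inputs.

### 3.2 Constants independent of the dimension

To compare errors across models, we have to fix their scale. Consider the problems

$$
\min\Big\{\mathbb E\sum_{t=1}^Tf_t(x_{t-1},x_t,\xi_t):\ x_t\in X_t,\ x_t\text{ is }\mathscr F_t(\xi)\text{-measurable}\Big\},\tag{6}
$$

$$
f_t(x_{t-1},x_t,z):=\langle b_t(z),x_t\rangle+g_t\big(A_{t,0}x_t+A_{t,1}x_{t-1}-h_t(z)\big).
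$$

Here the $X_t$ are nonempty polytopes, the matrices are fixed, $b_t$ and $h_t$ are affine, $g_1=0$, and each penalty $g_t$ is a maximum of finitely many affine functions. Adding variables in the epigraph of $g_t$ puts (6) into the form (1), and we again write $v(\xi)$ for its optimal value. Let $\mathcal M_\beta$ be the class of all such models for which

- $|A_{t,1}x|\le\beta$ for all $x\in X_{t-1}$,
- $g_t$ is 1-Lipschitz, and
- $f_t(x_{t-1},x_t,\cdot)$ is 1-Lipschitz for all $x_{t-1}\in X_{t-1}$ and $x_t\in X_t$.

The numbers of variables and constraints are unrestricted.

**Proposition 2** *Let $K_G<2$ be Grothendieck's constant. For every model in $\mathcal M_\beta$ and all integrable inputs,*

$$
|v(\xi)-v(\tilde\xi)|\le\|\xi-\tilde\xi\|_1+K_G\,\beta\,C_1(\xi,\tilde\xi).\tag{7}
$$

*Proof* Let $\tilde x$ be feasible for $\tilde\xi$, and define $\bar x$ and $\delta_t$ as in the proof of Theorem 1. Then $\bar x$ is feasible for $\xi$. For $t\ge2$, the Lipschitz property of $g_t$ and Jensen's inequality give

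$$
\begin{aligned}
f_t(\bar x_{t-1},\bar x_t,\xi_t)&\le f_t(\bar x_{t-1}+\delta_{t-1},\bar x_t,\xi_t)+|A_{t,1}\delta_{t-1}|\\
&\le\mathbb E[f_t(\tilde x_{t-1},\tilde x_t,\xi_t)|\mathscr F_t(\xi)]+|A_{t,1}\delta_{t-1}|.
\end{aligned}
$$

Replacing $\xi_t$ by $\tilde\xi_t$ inside the last $f_t$ costs at most $\mathbb E|\xi_t-\tilde\xi_t|$ in expectation, and the same holds for $t=1$. By symmetry, it remains to show that $\mathbb E|A_{t+1,1}\delta_t|\le K_G\beta\,c_{t,1}(\tilde\xi,\xi)$.

Grothendieck's inequality (see Pisier 2012) states that
$$\sum_{i,j}a_{ij}\langle u_i,u_j'\rangle\le K_G\max_{y_i,s_j\in\{\pm1\}}\sum_{i,j}a_{ij}y_is_j$$
for every real matrix $(a_{ij})$ and all vectors $u_i,u_j'$ in a Euclidean unit ball.

Put $V:=\mathbb E[\cdot|\mathscr F_{t+1}(\xi)]-\mathbb E[\cdot|\mathscr F_t(\xi)]$. Let $u=\sum_iu_i\mathbb 1_{G_i}$ and $u'=\sum_ju_j'\mathbb 1_{E_j}$, where $(G_i)$ and $(E_j)$ are finite measurable partitions and $G_i\in\mathscr F_t(\tilde\xi)$. With $a_{ij}=\mathbb E[\mathbb 1_{E_j}V\mathbb 1_{G_i}]$ we get
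$$\mathbb E\langle u',Vu\rangle\le K_G\,c_{t,1}(\tilde\xi,\xi).$$
By uniform approximation, this extends to all $\mathscr F_t(\tilde\xi)$-measurable $u$ and all measurable $u'$ with values in the unit ball. Take $u=A_{t+1,1}\tilde x_t/\beta$ and $u'=Vu/|Vu|$, with $0/0:=0$. $\square$

For the filtrations arising in tree reduction, the term $C_1$ cannot be improved.

**Proposition 3** *There is one model in $\mathcal M_1$, with $d=1$, that has the following property. Let $\mathscr G_t\subseteq\mathscr F_t$ be finite filtrations, trivial at $t=1$, and let $\theta>0$. Then there are trees $\xi$ and $\tilde\xi$ generating $(\mathscr F_t)$ and $(\mathscr G_t)$, respectively, such that*
$$\|\xi-\tilde\xi\|_\infty\le\theta\qquad\text{and}\qquad v(\tilde\xi)-v(\xi)\ge\tfrac12C_1(\xi,\tilde\xi)-\theta.$$

*Proof* Take $x_t=(u_t,w_t)\in[-1,1]^2$, $f_1=0$ and $f_t=zw_t+|w_t-u_{t-1}|$ for $t\ge2$. The numbers $c_{t,1}(\xi,\tilde\xi)$ depend only on the filtrations, and $c_{t,1}(\tilde\xi,\xi)=0$. For $2\le t\le T-1$ let $y_t$ attain $c_{t,1}(\xi,\tilde\xi)$, and let $s_{t+1}$ be the sign of $\mathbb E[y_t|\mathscr G_{t+1}]-\mathbb E[y_t|\mathscr G_t]$. Put $\zeta_1=\zeta_2=0$ and
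$$\zeta_{t+1}:=\tfrac12\big(s_{t+1}-\mathbb E[s_{t+1}|\mathscr G_t]\big).$$
Then $|\zeta_{t+1}|\le1$, $\mathbb E[\zeta_{t+1}|\mathscr G_t]=0$ and $\mathbb E[\zeta_{t+1}y_t]=\frac12c_{t,1}(\xi,\tilde\xi)$.

With data $\zeta$ we have $f_t\ge\zeta_tu_{t-1}$, with equality if $w_t=u_{t-1}$. Hence all $(\mathscr G_t)$-adapted decisions have nonnegative expected cost. The $(\mathscr F_t)$-adapted decision with $u_t=-y_t$ for $2\le t\le T-1$ and $w_t=u_{t-1}$ for $t\ge2$ has expected cost $-\frac12C_1$.

Finally, perturb each $\zeta_t$ by at most $\theta/(2T)$ so that it generates $\mathscr F_t$, or $\mathscr G_t$. This defines $\xi$ and $\tilde\xi$ and changes every expected cost by at most $\theta/2$. $\square$

Thus, if a function $D$ of the two filtrations satisfies $|v(\xi)-v(\tilde\xi)|\le L(\|\xi-\tilde\xi\|_r+D)$ for this model and all trees, then $D\ge C_1/(2L)$ on all such pairs of filtrations.

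## 4 Scenario tree reduction by node splitting

We begin with a coarse reduction that ignores the information structure and then restore information one bit at a time. Let $\xi$ be any input. Let $\eta_1=\xi_1$, and for $t\ge2$ let $\eta_t$ be an $\mathscr F_t(\xi)$-measurable approximation of $\xi_t$ with at most $K$ values, for example a quantization. Let $\tau\in(0,1]$ and $\theta>0$ be tolerances.

**Algorithm** (*Node splitting*)

**[Initialization]** Set $Z_t:=\eta_t$ for all $t$. Throughout, $\mathscr G_t:=\sigma(Z_1,\dots,Z_t)$ refers to the current labels $Z_t$.

**[Cut selection]** Search for $t\in\{2,\dots,T-1\}$ and an $\mathscr F_t(\xi)$-measurable $y$ with values $\pm1$ such that

$$
\big\|\mathbb E[y|\mathscr G_{t+1}]-\mathbb E[y|\mathscr G_t]\big\|_2>\tau.\tag{8}
$$

If there is none, terminate.

**[Splitting]** Replace $Z_t$ by $(Z_t,y)$ and return to the cut selection.

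**[Termination]** Set $\xi_1^{\rm red}:=\xi_1$. For $t\ge2$ let $\xi^{\rm red}_t$ be an injective function of $Z_t$ with $|\xi_t^{\rm red}-\eta_t|\le\theta$.

The perturbation in the last step only ensures that $\mathscr F_t(\xi^{\rm red})=\mathscr G_t$.

**Theorem 2** *For every input and any choice of the cuts, the algorithm terminates. Its output satisfies $\mathscr F_t(\xi^{\rm red})\subseteq\mathscr F_t(\xi)$ for all $t$ and*

$$
C_1(\xi,\xi^{\rm red})\le C_2(\xi,\xi^{\rm red})\le(T-2)\tau,\tag{9}
$$

*and its number $N$ of scenarios satisfies*

$$
\ln N\le4\,(2/\tau^2)^{T-2}\ln K.\tag{10}
$$

*Proof* We follow the conditional entropies $H_t:=H(Z_{t+1}|Z_1,\dots,Z_t)$, $t=2,\dots,T-1$, using standard facts from Cover and Thomas (2006). Initially $H_t\le\ln K$.

A split at stage $t$ lowers $H_t$ by the conditional mutual information of $y$ and $Z_{t+1}$ given $\mathscr G_t$. This is the expected relative entropy of the law of $y$ given $\mathscr G_{t+1}$ with respect to its law given $\mathscr G_t$. By Pinsker's inequality and (8), it is at least

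$$
\tfrac12\big\|\mathbb E[y|\mathscr G_{t+1}]-\mathbb E[y|\mathscr G_t]\big\|_2^2>\tau^2/2.
$$

A split at stage $t+1$ raises $H_t$ by at most $\ln2$. A split before stage $t$ only adds conditioning and cannot raise $H_t$. A split after stage $t+1$ does not affect it. Let $k_t$ be the number of splits made at stage $t$ up to any given moment, with $k_T=0$. Then

$$
0\le H_t\le\ln K+k_{t+1}\ln2-k_t\tau^2/2.
$$

Put $a:=2/\tau^2\ge2$ and $\ell_t:=\ln K+k_t\ln2$. We obtain $k_t\le a\ell_{t+1}$ and hence $\ell_t\le\ln K+a\ell_{t+1}$. Since $\ell_T=\ln K$,

$$
\ell_t\le(1+a+\dots+a^{T-t})\ln K\le2a^{T-t}\ln K.
$$

So all $k_t$ are bounded, and the algorithm terminates. As $Z_t$ takes at most $e^{\ell_t}$ values, $\ln N\le\sum_{t=2}^T\ell_t\le4a^{T-2}\ln K$.

At termination, $c_{t,2}(\xi,\xi^{\rm red})\le\tau$ for $t=2,\dots,T-1$. The inclusion $\mathscr G_t\subseteq\mathscr F_t(\xi)$ holds by construction and gives $c_{t,2}(\xi^{\rm red},\xi)=0$. This proves (9). $\square$

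We add two comments. First, the differences defining $c_{t,q}$ are bounded by 2, so $c_{t,q}\le2c_{t,2}^{2/q}$ for $q\ge2$. If $\xi$ and $\xi^{\rm red}$ are admissible and $q<\infty$, Theorem 1 therefore gives

$$
|v(\xi)-v(\xi^{\rm red})|\le L\big(\|\xi-\eta\|_r+T\theta+2T\tau^{\min\{1,2/q\}}\big).
$$

The right-hand side can be made arbitrarily small for every $\xi\in L_r$, in contrast to Proposition 1(iii).

Second, suppose that $\xi$ is a tree. Each split adds a node, so there are no more splits than nodes of $\xi$. The square of the norm in (8) is a positive semidefinite form $y^\top Qy$. Let
$$s:=\max\{\operatorname{tr}(QY):Y\succeq0,\ Y_{ii}=1\},$$
which bounds this form on sign vectors. Nesterov (1998) shows that the sign vector of a centered Gaussian vector with an optimal $Y$ as covariance attains at least $2s/\pi$ in expectation. It therefore exceeds $s/2$ with probability greater than $1/4$ if $s>0$. We may thus split whenever $s>2\tau^2$ at some stage, and stop otherwise. This variant solves polynomially many semidefinite programs, retains (10), and loses a factor $\sqrt2$ in (9).

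## 5 The minimal size of reduced trees

Let $N(\varepsilon)$ be the smallest number with the following property. For every input $\xi$ with values in the unit ball of $\mathbb R^d$ there is a tree $\tilde\xi$ with at most $N(\varepsilon)$ scenarios such that $|v(\xi)-v(\tilde\xi)|\le\varepsilon$ for all models in $\mathcal M_1$. The values, probabilities and structure of $\tilde\xi$ are arbitrary.

**Theorem 3** *For $T\ge3$, $d\ge1$ and $0<\varepsilon\le1$,*

$$
\ln N(\varepsilon)\le4d\Big(\frac{32T^2}{\varepsilon^2}\Big)^{T-2}\ln\frac{12T}\varepsilon,\tag{11}
$$

*and node splitting achieves this bound. Moreover, there exist $\kappa_T,\varepsilon_T>0$, depending only on $T$, such that for $d\ge6$ and $0<\varepsilon\le\varepsilon_T$,*

$$
\ln N(\varepsilon)\ge\kappa_T\,d\,\varepsilon^{-2(T-2)}\ln\frac1\varepsilon.\tag{12}
$$

The lower bound rests on the following construction. Let $d\ge2$ and $0<\rho<\frac12$. A maximal $\sqrt{2\rho}$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $(2\rho)^{-(d-1)/2}$ points, by comparison of volumes. Lifting it to the upper hemisphere gives a set $\mathcal U_T$ of $K_T$ unit vectors in $\mathbb R^d$ with

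$$
K_T\ge(2\rho)^{-(d-1)/2},\qquad\langle z,z'\rangle\le1-\rho\quad\text{for distinct }z,z'\in\mathcal U_T.\tag{13}
$$

For $t=T-1,\dots,2$ we choose an integer $1\le n_t\le K_{t+1}$. We then choose a family $\mathcal U_t$ of $K_t$ subsets of $\mathcal U_{t+1}$, each of size $n_t$, any two of which share at most $n_t/2$ elements. The greedy argument of Gilbert (1952) shows that we can achieve

$$
K_t\ge(M/4)^{n_t/2},\qquad M:=\lfloor K_{t+1}/n_t\rfloor.\tag{14}
$$

Indeed, take $n_t$ disjoint blocks of size $M$ and consider the $M^{n_t}$ sets consisting of one element from each block. Selecting one of them excludes at most $2^{n_t}M^{n_t/2}$, itself included.

Let $U_2$ be uniform on $\mathcal U_2$. Given $U_2,\dots,U_t$, let $U_{t+1}$ be a uniformly distributed element of the set $U_t$. We put $\xi_1=0$ and $\xi_T=U_T$. For $2\le t<T$, we let $\xi_t$ be an injective function of $U_t$ with values in the unit ball.

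**Lemma 1** *Let $\beta:=\rho\max_t\sqrt{n_t}$. For every tree $\tilde\xi$ with at most $K_2/2$ scenarios there is a model in $\mathcal M_\beta$ with $|v(\xi)-v(\tilde\xi)|\ge2^{-T}\rho$.*

*Proof* Let $X_1=\{0\}$ and $b_1=0$. For $t\ge2$ let
$$X_t:=\{x\in\mathbb R_+^{\mathcal U_t}:\langle\mathbf 1,x\rangle\le1\},\qquad\gamma_t:=2^{t-T}.$$
For $2\le t<T$ define
$$B_tx:=\sum_{u\in\mathcal U_t}x(u)\,\mathbb 1_u\in\mathbb R^{\mathcal U_{t+1}}.$$
Then $|B_tx|\le\sqrt{n_t}$ on $X_t$. The costs are

$$
b_t:=\rho\gamma_t\mathbf 1\quad(2\le t<T),\qquad b_T(\xi_T):=\big(1-\rho-\langle z,\xi_T\rangle\big)_{z\in\mathcal U_T}.
$$

There is no penalty at stage 2. The penalty at stage $t+1\ge3$ is
$$\pi_{t+1}:=g(\rho x_{t+1}-\rho B_tx_t),\qquad g(w):=\max\{0,\max_jw_j\}.$$
This model belongs to $\mathcal M_\beta$.

We claim that every decision $x$ that is feasible for $\xi$ has expected cost at least

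$$
-\rho\gamma_2\,\mathbb E[x_2(U_2)].\tag{15}
$$

Put $\mu_t:=\mathbb E[x_t(U_t)]$. By (13), $\mathbb E\langle b_T(\xi_T),x_T\rangle\ge-\rho\mu_T$. For $2\le t<T$, the intersection property gives

$$
\mathbb E[(B_tx_t)(U_{t+1})|\mathscr F_t(\xi)]=\sum_{u\in\mathcal U_t}x_t(u)\frac{|u\cap U_t|}{n_t}\le\tfrac12x_t(U_t)+\tfrac12\langle\mathbf 1,x_t\rangle.
$$

We have $g(w)\ge\gamma_{t+1}w_j$ for every $j$. Taking $j=U_{t+1}$ and using $\gamma_{t+1}=2\gamma_t$, we obtain

$$
\mathbb E[\pi_{t+1}+\langle b_t,x_t\rangle]\ge\rho(\gamma_{t+1}\mu_{t+1}-\gamma_t\mu_t).
$$

Summing over $t$ and adding the last-stage cost proves (15).

If each $x_t$ is the unit vector indexed by $U_t$, all penalties vanish, and the cost is $\rho\sum_{t=2}^{T-1}\gamma_t-\rho=-\rho\gamma_2$. Hence $v(\xi)=-\rho\gamma_2$.

Now take an optimal solution of this model for $\tilde\xi$. Its second-stage component has values $x^1,\dots,x^N$ with $N\le K_2/2$. Replace $X_2$ by the convex hull of these points. The new model also belongs to $\mathcal M_\beta$, and its optimal value $v'$ satisfies $v'(\tilde\xi)=v(\tilde\xi)$. Every point of the convex hull is componentwise at most $\sum_jx^j$. So (15) gives

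$$
v'(\xi)\ge-\rho\gamma_2\sum_{j=1}^N\mathbb E[x^j(U_2)]\ge-\rho\gamma_2\frac N{K_2}\ge-\frac{\rho\gamma_2}2.
$$

The two models have the same value at $\tilde\xi$, while their values at $\xi$ differ by at least $\rho\gamma_2/2$. One of them therefore has an error of at least $\rho\gamma_2/4=2^{-T}\rho$. $\square$

*Proof of Theorem 3* Let $\tau=\theta=\varepsilon/(4T)$. Let $\eta_t$, $t\ge2$, be a nearest point to $\xi_t$ in a $\theta$-net of the unit ball with $K\le(3/\theta)^d$ points. The algorithm gives $\|\xi-\xi^{\rm red}\|_1\le2T\theta=\varepsilon/2$, and (9) gives $K_GC_1(\xi,\xi^{\rm red})\le\varepsilon/2$. Now (11) follows from (7) and (10).

For (12), let $\rho:=2^{T+1}\varepsilon$ and assume $\rho\le2^{-21}$. We take $n_t=n:=\lfloor\rho^{-2}\rfloor$ for all $t$, so that $\beta\le1$. Put $\lambda:=\ln\frac1{2\rho}\ge4\ln32$ and $a_t:=\ln\frac{K_t}{8n}$. By (13) and $d\ge6$,

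$$
a_T\ge\frac{d-5}2\lambda-\ln32\ge\frac d{12}\lambda-\frac\lambda4\ge\frac{d\lambda}{24}\ge1.
$$

If $a_{t+1}\ge1$, then $n\le K_{t+1}$, so the choice $n_t=n$ is allowed. Using (14), $M\ge K_{t+1}/(2n)$ and $\ln(8n)\le n/4$, we get

$$
a_t\ge\frac n2a_{t+1}-\ln(8n)\ge\frac n4a_{t+1}\ge1.
$$

Since $2^{-T}\rho>\varepsilon$, Lemma 1 shows that $N(\varepsilon)>K_2/2\ge e^{a_2}$. Hence
$$\ln N(\varepsilon)\ge(n/4)^{T-2}\,d\lambda/24.$$
This implies (12), because $n\ge\rho^{-2}/2$ and $\lambda\ge\frac12\ln(1/\varepsilon)$ for $\varepsilon\le4^{-(T+2)}$. $\square$

For comparison only, we record what the same construction gives for the nested distance. Let $d\ge2$ and $\rho=2^{T+1}\varepsilon$, with $\varepsilon$ so small that
$$u:=(2\rho)^{-(d-1)/2}/64\ge6.$$
Take $n_t=\lfloor K_{t+1}/16\rfloor$ and put $u_t:=K_t/64$. Then $u_T\ge u$, and (14) gives $u_t\ge2^{2u_{t+1}-6}\ge2^{u_{t+1}}$ by backward induction. By Propositions 1(ii) and 2, $\mathsf{nd}_1$ bounds the error of every model in $\mathcal M_\beta$, whatever $\beta$ is. By Lemma 1, a tree within nested distance $\varepsilon$ of this input needs more scenarios than the $(T-2)$-fold iterate of $s\mapsto2^s$ at $u$. For the same input, (7) certifies the accuracy $\varepsilon$ on $\mathcal M_1$ with the size (11).

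## 6 Conclusions

Under (B1)–(B3), the filtration distance in the stability estimate for optimal values can be replaced by the cut defect. The resulting estimate also implies a nested distance bound. Node splitting makes the cut defect small for every input, and for the class $\mathcal M_1$, $d\ge6$ and small $\varepsilon$, no other method improves the logarithm of its worst-case tree size by more than a factor depending on $T$. The lower bound concerns trees that serve all models in $\mathcal M_1$ at once. It does not exclude much smaller trees for a single model or for regular transition kernels. The exact order for $d\le5$ is not determined here, and the algorithm has not been tested numerically.
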